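# The max-distance rule is asymptotically cyclic on Gaussian tensor linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-distance sketch-and-project method for t-product linear systems selects one row index for all Fourier slices and right-hand sides. We determine what it does on large overdetermined Gaussian systems. If the stable rank of the initial error tends to infinity, however slowly, its iterates agree asymptotically with those of the cyclic Kaczmarz method over any fixed number of sweeps. If the stable rank is bounded, the two error curves differ. In the first case we also bound the error of every index sequence from below. At high accuracy, the max-distance rule needs at most 1.16 times as many iterations as the best sequence chosen with knowledge of the solution. Using separate indices in the Fourier slices can gain an arbitrarily large factor.

## 1. Introduction

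This paper concerns the consistent system
$$\mathcal A*\mathcal X=\mathcal B,\tag{1.1}$$
with $\mathcal A\in\mathbb R^{m\times n\times l}$, $\mathcal X\in\mathbb R^{n\times p\times l}$ and the t-product $*$ of Kilmer and Martin [1]. The tensor randomized Kaczmarz method of Ma and Molitor [2] projects the iterate onto the equations of one random horizontal slice. Tang, Yu, Zhang and Li [3], following the matrix theory in [4], introduced adaptive choices of this slice. Their max-distance (MD) rule takes the one with the largest sketched loss.

As stressed in [3], the Fourier transform splits (1.1) into $l$ matrix systems, all of which receive the same index. The loss of an index is therefore a sum of $pl$ terms, and the fluctuations that a greedy rule exploits should average out. Yet the adaptive rules need fewer iterations than random sampling in the Gaussian experiments of [3], where $pl$ is in the thousands. We ask: *which order does the MD rule actually follow, and could another shared rule do much better?*

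Let $\mathcal A$ be Gaussian with $m/n\to c>1$. We prove that the MD rule becomes the cyclic sweep as soon as the stable rank of the initial error diverges, and that this condition is sharp (Theorem 4.1). For a Gaussian initial error, the condition is $pl\to\infty$. The gain over random sampling is then entirely the gain of cycling. Under the same condition, no sequence of shared indices improves the convergence exponent by 16%, or by 2% when $c=2$ (Theorem 5.1 and Corollary 5.1).

The analyses of greedy selection in [3, 4, 5] bound the progress of a single step. A logarithmic gain on Gaussian matrices with one right-hand side is discussed in [6], and greedy and random orders are compared in [7]. None of these identifies the greedy trajectory. Tight bounds for the cyclic method appear in [8]. The closest work is that of De Sa, Ahle, Bulatov and Ré [9]. They use free probability to compute the error of the cyclic order and two other nonadaptive orders on Gaussian matrices, with sharp asymptotics in the square case. We rederive the cyclic error curve in the form we need and claim no novelty for it. The lower bounds for arbitrary permutations in [10, 11] concern specially constructed finite sums, whereas ours concerns typical systems and arbitrary index sequences.

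Section 2 collects notation and preliminary estimates. Section 3 reduces the problem to free projections, uniformly over index sequences. Section 4 treats the MD rule, Section 5 treats other rules, and Section 6 concludes.

## 2. Notation and preliminaries

Throughout, $n\to\infty$, $m/n\to c>1$, and $p,l$ depend arbitrarily on $n$. The entries of $\mathcal A$ are independent standard Gaussians and $\mathcal B=\mathcal A*\mathcal X^\star$. The initial error $\mathcal E=\mathcal X^0-\mathcal X^\star\ne0$ is deterministic; an error independent of $\mathcal A$ is covered by conditioning. We fix a number of sweeps $K\ge1$. Positive constants $C,\kappa$ depend only on $c$ and $K$ unless stated otherwise, and $n$ is always large.

Let $\widehat{\mathcal E}_{(k)}$ be the Fourier slices of $\mathcal E$. Define their weights and the *stable rank* by
$$\omega_k=\frac{\|\widehat{\mathcal E}_{(k)}\|_F^2}{\sum_j\|\widehat{\mathcal E}_{(j)}\|_F^2},\qquad r=\frac{\sum_k\|\widehat{\mathcal E}_{(k)}\|_F^2}{\max_k\|\widehat{\mathcal E}_{(k)}\|_{\rm op}^2}.$$

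A *word* $w=w_1\cdots w_t$ is a sequence of letters from $\{1,\dots,m\}$. Its length is $|w|$ and its prefixes are $w_{\le s}$. Given orthogonal projections $Z_i$, put $P_i=I-Z_i$ and $W_w=P_{w_t}\cdots P_{w_1}$.

Let $\mathcal X^w$ be the tensor Kaczmarz iterate produced by the indices in $w$. In the $k$-th Fourier slice its error is $W_w\widehat{\mathcal E}_{(k)}$, where $Z_i$ projects onto the conjugate transpose of row $i$ of $\widehat{\mathcal A}_{(k)}$. One or two slices of $\widehat{\mathcal A}$ are real Gaussian, and the others form conjugate pairs of complex Gaussian matrices. Apart from this pairing, they are independent. Set
$$\varepsilon(w)=\|\mathcal X^w-\mathcal X^\star\|_F^2/\|\mathcal E\|_F^2.$$
The normalized sketched loss of $i$ is $\varepsilon(w)-\varepsilon(wi)$. The MD rule appends a letter maximizing it, with ties broken arbitrarily.

**Lemma 2.1** (see [12, 13, 14]).

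(a) *Let $G$ be a real standard Gaussian $k\times n$ matrix. With probability at least $1-2e^{-u^2/2}$, every unit vector $x$ satisfies $|\|G^Tx\|-\sqrt n|\le\sqrt k+u$.*

(b) *Let $f$ be $L$-Lipschitz for the Euclidean distance on a product of unit spheres of $\mathbb R^n$ or $\mathbb C^n$, or of groups $SO(n)$ and $U(n)$. Under the uniform measure, $\mathbf P(|f-\mathbf Ef|>u)\le2e^{-\kappa nu^2/L^2}$, with $\kappa$ absolute.*

**Remark 2.1.** If $\mathcal E$ is standard Gaussian, as in Example 6.1 of [3], part (a) gives $\kappa npl/(n+p+\log l)\le r\le pl$ with probability tending to one. Thus $r\to\infty$ exactly when $pl\to\infty$.

For a tracial state $\varphi$, such as $\operatorname{tr}=n^{-1}\operatorname{Tr}$ on matrices, write $\|X\|_2^2=\varphi(X^*X)$.

**Lemma 2.2.** *Any two sequences of orthogonal projections satisfy*
$$\|P_t\cdots P_1-P'_t\cdots P'_1\|_2^2\le2\sum_s\|P_s-P'_s\|_2^2.$$

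*Proof:* Put $U_s=P_t\cdots P_{s+1}$ and $U'_s=P'_{s-1}\cdots P'_1$. The difference equals
$$\sum_sU_sP_sZ'_sU'_s-\sum_sU_sZ_sP'_sU'_s.$$
By telescoping, $\sum_sU_s'^*Z'_sU'_s\le I$ and $\sum_sU_sZ_sU_s^*\le I$. Hence the two sums have squared norms at most $\sum_s\|P_sZ'_s\|_2^2$ and $\sum_s\|Z_sP'_s\|_2^2$. These add up to $\sum_s\|P_s-P_s'\|_2^2$. ∎

**Definition 2.1.** Let $\zeta(x)=C_0\sqrt{x\log(e/x)}$, with $C_0=C_0(c)$ sufficiently large. Projections $Z_1,\dots,Z_m$ on a Hilbert space are *regular* if, for every nonempty set $S$ and all $\xi_i\in\operatorname{Range}Z_i$,
$$\Big|\big\|\textstyle\sum_{i\in S}\xi_i\big\|^2-\sum_{i\in S}\|\xi_i\|^2\Big|\le\zeta(|S|/m)\sum_{i\in S}\|\xi_i\|^2.$$

Each Fourier slice is regular with probability $1-O(1/m)$. To see this, apply Lemma 2.1(a) with $u^2=4k\log(em/k)$ to all sets of $k$ rows, and normalize the rows using the case $k=1$. For complex rows, the Gram matrix is a compression of that of their real and imaginary parts. By Markov's inequality,
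$$\sum_{k\text{ not regular}}\omega_k\to0\quad\text{in probability}.\tag{2.1}$$

Let $\Pi_S$ project onto the sum of the ranges of $Z_i$, $i\in S$, and let $R_S(e)^2=\sum_{i\in S}\|Z_ie\|^2$. Regularity gives $\|\sum_iZ_i\|_{\rm op}\le C$. For disjoint $S,S'$ with $\zeta=\zeta(|S\cup S'|/m)\le1/2$, it also gives
$$(1-\zeta)\|\Pi_Se\|^2\le R_S(e)^2,\qquad R_{S'}(\Pi_Se)\le\sqrt2\,\zeta\|\Pi_Se\|.\tag{2.2}$$

The next lemma shows that the order inside a short window hardly matters. Its proof is a dyadic argument of Rademacher–Menshov type.

**Lemma 2.3.** *There is $\delta_0>0$ such that the following hold for regular projections and $\delta\le\delta_0$.*

(a) *If $|v|\le\delta m$, $S$ is the set of letters of $v$, and $d^2=\|e\|^2-\|W_ve\|^2$, then*
$$\|\Pi_SW_ve\|\le C\zeta(\delta)d,\qquad\|W_ve-e\|^2\le8d^2.$$

(b) *If $w$ is a concatenation of such words, with letter sets $S_1,\dots,S_M$, then*
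$$\|W_w-(I-\Pi_{S_M})\cdots(I-\Pi_{S_1})\|_{\rm op}\le C\zeta(\delta).$$

*Proof:* (a) The map $W_v$ commutes with $\Pi_S$ and fixes its kernel. So if $R_S(W_ve)\le d/2$, then
$$\|W_ve-e\|^2\le4\|\Pi_Se\|^2=4(d^2+\|\Pi_SW_ve\|^2)\le8d^2.\tag{2.3}$$
Put $q_j=4\sum_{i=1}^j\zeta(2^i/m)$. For $2^j\le2\delta m$ we have $q_j\le C\zeta(\delta)\le1/2$. We show by induction that $R_S(W_ve)\le q_jd$ when $|v|\le2^j$. This is clear for $j=0$.

Split $v$ into two words of length at most $2^{j-1}$, with letter sets $S_1,S_2$ and squared-norm decreases $d_1^2,d_2^2$. Then $R_{S_2}(W_ve)\le q_{j-1}d_2$. The second word moves the vector by an element of $\operatorname{Range}\Pi_{S_2}$ of norm at most $\sqrt8d_2$. By (2.2),
$$R_{S_1\setminus S_2}(W_ve)\le q_{j-1}d_1+4\zeta(2^j/m)d_2.$$
Since $d^2=d_1^2+d_2^2$, the induction closes. Now (2.2) and (2.3) give (a).

(b) Let $e_j$ be the iterate after $j$ windows, and let $\Delta_j$ be its difference from the corresponding iterate of the second product. Then $\Delta_j=(I-\Pi_{S_j})\Delta_{j-1}+\Pi_{S_j}e_j$, and the two terms are orthogonal. Hence
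$$\|\Delta_M\|^2\le C\zeta(\delta)^2\sum_j(\|e_{j-1}\|^2-\|e_j\|^2)\le C\zeta(\delta)^2\|e_0\|^2.\qquad∎$$

## 3. Reduction to free projections

### 3.1. The free model

Put $\alpha=1/n$ and $\beta=1-\alpha$. Let $z_1,\dots,z_m$ be freely independent projections of trace $\alpha$ in a tracial $C^*$-probability space [15]. Write $\mathsf W_w=(1-z_{w_t})\cdots(1-z_{w_1})$ and
$$V(w)=\|\mathsf W_w\|_2^2,\qquad F_i(w)=n\|z_i\mathsf W_w\|_2^2=n\big(V(w)-V(wi)\big).$$

A word is *reduced* if adjacent letters differ. Put $u_i=(\alpha-z_i)/\sqrt{\alpha\beta}$ and $u_x=u_{x_d}\cdots u_{x_1}$ for reduced $x$, with $u_\emptyset=1$. By freeness, the $u_x$ are an orthonormal basis of the $L^2$ space generated by the $z_i$. If $x$ does not end in $i$, call $\{x,xi\}$ an *$i$-edge*. The $i$-edges partition the reduced words, and left multiplication by $1-z_i$ acts on $(u_x,u_{xi})$ by
$$\begin{pmatrix}\beta&\sqrt{\alpha\beta}\\ \sqrt{\alpha\beta}&\alpha\end{pmatrix}.\tag{3.1}$$

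The range of $z_i$ is spanned by the vectors $\sqrt\alpha\,u_x-\sqrt\beta\,u_{xi}$, whose second terms are orthogonal for different $i$. Thus $\|\sum_S\xi_i\|/(\sum_S\|\xi_i\|^2)^{1/2}$ differs from $\sqrt\beta$ by at most $\sqrt{\alpha|S|}$. So the $z_i$ are regular.

### 3.2. Comparison with the tensor iteration

**Theorem 3.1.** *If $r\to\infty$, then in probability*
$$\max_{|v|,|w|\le Km}\left|\frac{\langle\mathcal X^w-\mathcal X^\star,\mathcal X^v-\mathcal X^\star\rangle}{\|\mathcal E\|_F^2}-\varphi(\mathsf W_v^*\mathsf W_w)\right|\to0.$$
*For the prefixes of a fixed cyclic order, this holds without any condition on $r$.*

*Proof:* Appending the reversal of $v$ to $w$ and doubling $K$, we may take $v$ empty. Denote the normalized inner product by $\tau(w)$.

Cut $w$ into windows of length $\lfloor\delta m\rfloor$, and replace each by the increasing list of its letters. By Lemma 2.3(b) and (2.1), this changes $\tau(w)$ and $\varphi(\mathsf W_w)$ by at most $C\zeta(\delta)+o(1)$, uniformly in $w$. Since $\delta$ is arbitrary, it suffices to treat, for fixed $M$, a deterministic family of at most $2^{Mm}$ words in which no letter occurs more than $M$ times.

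*Step 1: expected traces.* Fix a slice and expand $W_w$ into monomials $Z_{j_1}\cdots Z_{j_N}$. At most $\binom mk2^{Mk}$ of them contain exactly $k$ distinct letters. Consider
$$n^k\,\mathbf E\operatorname{tr}(Z_{j_1}\cdots Z_{j_N})\quad\text{and}\quad n^k\varphi(z_{j_1}\cdots z_{j_N}).$$
We claim that both are bounded by $C_M^k$. We also claim that, for a fixed partition of the positions into equal letters, both tend to 1 if the partition is noncrossing and to 0 otherwise.

For $\varphi$, use the free moment-cumulant formula [15]. It sums products of cumulants over the noncrossing refinements of the partition. There are at most $C_M^k$ of these, and each cumulant of $z_i$ of order at most $M$ is $\alpha+O_M(\alpha^2)$.

For matrices, write $Z_j=g_jg_j^*/\|g_j\|^2$. The length and direction of the Gaussian vector $g_j$ are independent. So the expectation is that for the matrices $g_jg_j^*$, divided by a number that is at least $n^N$ and asymptotic to it. Wick's formula expresses the unnormalized trace as at most $((2M)!)^k$ terms $n^b$. Each term describes a closed walk of length $2N$ on $k$ letters and $b$ coordinates that uses every edge at least twice. Hence $k+b\le N+1$, with equality only for the walk around a tree. This occurs for exactly one pairing if the partition is noncrossing and for none otherwise, as in the moment proof of the Marchenko–Pastur law [16].

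The claims follow. Dominated convergence in $k$ gives $\mathbf E\operatorname{tr}W_w-\varphi(\mathsf W_w)\to0$ uniformly over the family.

*Step 2: concentration in a slice.* By Lemma 2.2, $\operatorname{Re}\operatorname{tr}W_w$ is $2\sqrt{M/n}$-Lipschitz in the normalized rows. A deviation $u$ therefore has probability at most $2e^{-\kappa n^2u^2/M}$. By a union bound, $\max_w|\operatorname{Re}\operatorname{tr}W_w-\varphi(\mathsf W_w)|$ tends to zero in probability. Being bounded, it also tends to zero in mean, and so does its $\omega$-weighted average over the slices.

*Step 3: the initial error.* Conjugate the projections of slice $k$ by a Haar matrix $U_k$. Use $SO(n)$ for real slices, $U(n)$ for complex ones, and conjugate matrices for paired slices. The joint law is unchanged, and $\tau(w)$ is now computed with $U_k\widehat{\mathcal E}_{(k)}$ in place of $\widehat{\mathcal E}_{(k)}$.

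Given $\mathcal A$, its mean is the $\omega$-weighted average of $\operatorname{Re}\operatorname{tr}W_w$. It is $2\sqrt{2/r}$-Lipschitz in the independent $U_k$, so a deviation $u$ has probability at most $2e^{-\kappa nru^2}$. This permits a union bound over $2^{Mm}$ words when $r\to\infty$.

For a fixed cyclic order there are only $O(m^2)$ words, all of bounded multiplicity, and $r\ge1$ suffices. ∎

## 4. The max-distance rule

### 4.1. A formula for the sketched losses

Put $\pi(x)=(\alpha/\beta)^{|x|}$ and write $\mathsf W_w=\sum_xg_w(x)\sqrt{\pi(x)}\,u_x$. Norms and inner products of functions on reduced words are taken in $\ell^2(\pi)$. By (3.1), the letter $i$ replaces both values on each $i$-edge by $\beta g(x)+\alpha g(xi)$. Moreover,
$$V(w)=\|g_w\|^2,\qquad F_i(w)=\|D_i^w\|^2,$$
where $D_i^w(x)=g_w(x)-g_w(xi)$ if $x$ does not end in $i$, and $D_i^w(x)=0$ otherwise.

For any word $y$, let $B_y$ be the indicator of its reduced subsequences, including the empty one. Let $y|i$ be the prefix of $y$ ending at the last occurrence of $i$. If there is none, put $y|i=\dagger$, an absorbing state with $B_\dagger=0$.

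Define a random word $Y=Y_w$ as follows. Start with the empty word and read $w$. On reading $i$, replace the current word $y$ by $yi$ with probability $\beta$, and by $y|i$ with probability $\alpha$. We call the second move an *erasure*. This construction is a set-valued dual in the spirit of Diaconis and Fill [17].

**Lemma 4.1.** *We have $g_w=\mathbf EB_Y$ and $D_i^w=\mathbf E(B_Y-B_{Y|i})$. Furthermore,*
$$F_i(w)=V(w)\ \text{ if }i\notin w,\qquad F_i(w)\le V(w)-\beta^{2|w|}\ \text{ if }i\in w,\tag{4.1}$$
$$\|D_i^{wv}-D_i^w\|\le\sqrt{2\alpha|v|}\quad\text{if }i\notin v.\tag{4.2}$$

*Proof:* If $x$ does not end in $i$, then
$$B_y(x)=B_{yi}(x)=B_{yi}(xi),\qquad B_y(xi)=B_{y|i}(x)=B_{y|i}(xi).$$
So the letter $i$ sends $B_y$ to $\beta B_{yi}+\alpha B_{y|i}$, and both formulas follow.

In particular $0\le D_i^w\le g_w$, with $D_i^w=g_w$ if $i\notin w$. If $i\in w$, the event of no erasure gives $(g_w-D_i^w)(\emptyset)\ge\beta^{|w|}$. This proves (4.1).

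For $i\notin v$, freeness and Lemma 2.2 give
$$\|z_i(\mathsf W_v-1)\mathsf W_w\|_2^2\le\alpha\|\mathsf W_v-1\|_2^2\le2\alpha^2|v|,$$
which is (4.2). ∎

### 4.2. Cyclic words

Let $\gamma_t$ consist of the first $t$ letters of $12\cdots m\,12\cdots m\cdots$. Let $\lambda(x)$ be the least $h\ge1$ for which $x$ is a subsequence of $\gamma_h$. For $h\in\mathbb Z$ put $B_h=\mathbf 1[\lambda\le h]$ and $N(h)=\|B_h\|^2$. Then $N(h)\le\beta^{-h}$.

For $w=\gamma_t$ with $t\ge1$, the word $Y$ is $\dagger$ or a prefix $\gamma_L$ with $L\equiv t\pmod m$. Its length moves by $+1$ with probability $\beta$ and by $1-m$ with probability $\alpha$, and is killed on becoming nonpositive. We then set $L=-\infty$.

The ballot theorem [18] states that a walk with i.i.d. integer steps at most 1, conditioned to end at $h>0$ after $t$ steps, stays positive with probability $h/t$. Hence
$$q(h):=\mathbf P(L=h)=\frac ht\binom tk\alpha^k\beta^{t-k},\qquad h=t-km\ge1.\tag{4.3}$$

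Each letter preserves $\sum_x\pi(x)g(x)$, so
$$N(h+1)-N(h)=\frac\alpha\beta\big(N(h)-N(h+1-m)\big)\quad(h\ge1),\qquad N(1)=1/\beta.\tag{4.4}$$
Since $(m-1)\alpha/\beta\ge1$, induction gives
$$N(h)-N(h-1)\ge\alpha\qquad(h\ge1).\tag{4.5}$$

Let $c_*\in(0,1)$ solve $c_*e^{-c_*}=ce^{-c}$, and define
$$\rho(c)=(\sqrt c-\sqrt{c_*})^2,\qquad\mathcal N(y)=\sum_{0\le j\le y}\frac{(c(j-y))^j}{j!}e^{c(y-j)},$$
$$\Phi_c(s)=\sum_{0\le j,k<s}b_jb_k\,\mathcal N(s-\max(j,k)),\qquad b_k=\Big(1-\frac ks\Big)e^{-cs}\frac{(cs)^k}{k!},$$
with $\Phi_c(0)=1$. In particular, $\Phi_c(s)=e^{-cs}$ for $s\le1$.

**Lemma 4.2.** *Uniformly in $t\le Km$, $V(\gamma_t)-\Phi_c(t/m)\to0$. For $s\ge1$, with constants depending only on $c$,*
$$\kappa s^{-1}e^{-\rho(c)s}\le\Phi_c(s)\le Ce^{-\rho(c)s}.$$

*Proof:* We have $V(\gamma_t)=\sum_{h,h'}q(h)q(h')N(\min(h,h'))$. As $t/m\to s>0$, the probabilities (4.3) tend to $b_k$. Recurrence (4.4) is Euler's scheme for
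$$\mathcal N'(y)=c\big(\mathcal N(y)-\mathcal N(y-1)\big),\qquad\mathcal N(0)=1,\quad\mathcal N=0\text{ on }(-\infty,0).$$
It converges on successive unit intervals, and the solution is the stated $\mathcal N$. The convergence of $V$ is uniform because $0\le V(\gamma_t)-V(\gamma_{t+1})\le\alpha$.

Put $x=(c-c_*)/2$. Then
$$c=\frac{2x}{1-e^{-2x}},\qquad\theta:=\sqrt{cc_*}=ce^{-x}=\frac x{\sinh x}<1.\tag{4.6}$$
Both $\mathcal N'(y)$ and $e^{2xy}$ solve $f(y)=c\int_{y-1}^yf$ for $y>1$. They are comparable on $(0,1)$, hence everywhere, so $\mathcal N(y)\asymp e^{2xy}$. Also,
$$b_ke^{x(s-k)}=e^{-\rho(c)s/2}\Big(1-\frac ks\Big)e^{-\theta s}\frac{(\theta s)^k}{k!}.$$
The upper bound follows from $2\max(j,k)\ge j+k$. The lower bound follows from the term $j=k=\lfloor\theta s\rfloor$. ∎

The next lemma is the central step. After a cyclic word, the losses are ordered by the time since each row was last used. This order survives a short run of further steps taken in any order.

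**Lemma 4.3.** *There are $\delta_1,\kappa_1>0$ with the following property. Let $m\le t\le Km$, and relabel the letters so that the cyclic continuation of $\gamma_t$ is $12\cdots m$. If $v$ has distinct letters, $|v|\le\delta_1m$, and $a<b$ do not occur in $v$, then*
$$F_a(\gamma_tv)-F_b(\gamma_tv)\ge\kappa_1(b-a)/m.$$

*Proof:* Let $L$ be the length after reading $\gamma_t$, and let $Y=Y_{\gamma_tv}$. Let $J$ be the list of letters of $v$ at which an erasure occurs. It is independent of $L$. For $i\notin v$, let $k_i$ count the ascents in the list $J$ followed by $i$. Following the successive last occurrences gives
$$B_{Y|i}=B_{L+i-m(1+k_i)}.$$
The difference $k_b-k_a$ is 1 if the last entry of $J$ lies in $(a,b)$, and 0 otherwise.

Write $D_i'=D_i^{\gamma_tv}$. Then $D_a'-D_b'=\Theta_1-\Theta_2$, where
$$\Theta_1=\mathbf E\big(B_{L+b-m(1+k_b)}-B_{L+a-m(1+k_b)}\big)\ge0,$$
$$\Theta_2=\mathbf E\big(B_{L+a-m(1+k_a)}-B_{L+a-m(1+k_b)}\big)\ge0.$$
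Therefore
$$F_a-F_b=\|\Theta_1-\Theta_2\|^2+2\langle\Theta_1,D_b'\rangle-2\langle\Theta_2,D_b'\rangle.\tag{4.7}$$
We show that the second term compensates the third to leading order. Let $\nu$ be the number of letters of $v$ in $(a,b)$, and put
$$\Gamma=\sum_hq(h)q(h+m)\,\pi\{h+b-m<\lambda\le h\}\le C.$$

*First term.* The event of no erasure at all, together with (4.5), gives $\|\Theta_1\|^2\ge\beta^{2(t+|v|)}\alpha(b-a)$. Also $\Theta_2\le\alpha\nu B_t$. Hence
$$\|\Theta_1-\Theta_2\|^2\ge\tfrac12\|\Theta_1\|^2-\|\Theta_2\|^2\ge\kappa\alpha(b-a)-C\alpha^2\nu^2.$$

*Second term.* Take $h$ with $q(h)>0$, a reduced word $x$ with $h+b-m<\lambda(x)\le h$, and a letter $j\in(a,b)$ of $v$. The word $x$ is empty or ends in a letter greater than $b$. So $xj$ is reduced and $\lambda(xj)=h+j$. The events $\{L=h+m,\ J=\emptyset\}$ and $\{L=h,\ J=\emptyset\}$ give, respectively,
$$\Theta_1(xj)\ge\beta^{|v|}q(h+m),\qquad D_b'(xj)\ge\beta^{|v|}q(h).$$
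These words $xj$ are all distinct, and $\pi(xj)\ge\alpha\pi(x)$. Thus
$$\langle\Theta_1,D_b'\rangle\ge\beta^{2|v|}\alpha\nu\Gamma\ge\alpha\nu(\Gamma-C\delta_1).$$

*Third term.* Put $\Psi=\mathbf E(B_{L+a-m}-B_{L+a-2m})$. Separating $|J|=1$ from $|J|\ge2$ gives
$$\Theta_2\le\alpha\nu(\Psi+\alpha|v|B_t).$$
The function $D_b^{\gamma_t}$ is supported on the sets $\{h+b-m<\lambda\le h\}$ with $h\equiv t\pmod m$. On such a set it equals $q(h)$, while $\Psi=q(h+m)$. So $\langle\Psi,D_b^{\gamma_t}\rangle=\Gamma$, and (4.2) yields
$$\langle\Theta_2,D_b'\rangle\le\alpha\nu(\Gamma+C\sqrt{\delta_1}).$$

Since $\nu\le\min(b-a,\delta_1m)$, the right side of (4.7) is at least $(\kappa-C\sqrt{\delta_1})\alpha(b-a)$. Take $\delta_1$ small and use $\alpha\ge1/m$. ∎

### 4.3. Almost greedy words

The actual MD word is only approximately greedy for the free losses. For a word $w$, put $G_t=F_{w_{t+1}}(w_{\le t})$, and let $Q_\eta(t)$ be the $\lceil\eta m\rceil$-th largest of the numbers $F_i(w_{\le t})$. All these lie in $[0,1]$, and $Q_\eta$ is nonincreasing in $\eta$.

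**Definition 4.1.** A sequence of words of length at most $Km$ is *almost greedy* on time intervals $\mathcal I=\mathcal I_n$ if, for every $\eta\in(0,1)$,
$$\limsup_{n\to\infty}\frac1m\sum_{t\in\mathcal I}\big(Q_\eta(t)-G_t\big)\le0.$$

**Lemma 4.4.**

(a) *An almost greedy sequence satisfies $\sum_{t\in\mathcal I}(Q_\eta(t)-G_t)_+=o(m)$ for every $\eta$. In particular, it is almost greedy on subintervals.*

(b) *Suppose $wv$ is almost greedy on the steps of $v$. If $\|\mathsf W_w-\mathsf W_{w'}\|_2\to0$, and $v'$ is obtained by deleting $o(m)$ entries of $v$, then $w'v'$ is almost greedy on the steps of $v'$.*

*Proof:* (a) We first bound the opposite part of the sum. Put $\delta=\sqrt\eta$ and divide $\mathcal I$ into blocks of $\lceil\delta m\rceil$ steps. A letter has zero loss just after it is used. So by (4.2), a step that repeats a letter of its block has $G_t\le C\delta$.

Sort the other steps of each block into bins of width $\sqrt\delta$ according to $G_t$. If at least $\lceil\eta m\rceil$ later steps lie in the same bin as $t$, then (4.2), applied to their letters, gives $Q_\eta(t)\ge G_t-C\sqrt\delta$. At most $C\delta^{-3/2}\eta m$ steps remain in total. Hence
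$$\sum_t(G_t-Q_\eta(t))_+\le C\eta^{1/4}m.$$
For every $\eta'<\eta$, Definition 4.1 now gives
$$\sum_t(Q_\eta-G_t)_+\le\sum_t(Q_{\eta'}-G_t)_+\le o(m)+C\eta'^{1/4}m.$$
Let $\eta'\to0$.

(b) Match the retained steps, and mark the new quantities by primes. By Lemma 2.2, matched states satisfy $\|\mathsf W-\mathsf W'\|_2=o(1)$ uniformly. The sum of the $G_t$ is $n$ times the total decrease of $V$, so it changes by $o(m)$. Regularity gives
$$\alpha\sum_i\big(\sqrt{F_i}-\sqrt{F_i'}\big)^2\le\sum_i\|z_i(\mathsf W-\mathsf W')\|_2^2=o(1).$$
Thus $Q'_\eta\le Q_{\eta/2}+o(1)$ at matched steps. Summing proves (b). ∎

### 4.4. Convergence

**Theorem 4.1.** *Let $\mathcal X^t$ be the MD iterates and $\varepsilon_t$ their relative squared errors.*

(a) *Suppose $r\to\infty$. Number the rows in the order in which MD first selects them, with unselected rows last. Then, in probability,*
$$\max_{t\le Km}\frac{\|\mathcal X^t-\mathcal X^{\gamma_t}\|_F}{\|\mathcal X^0-\mathcal X^\star\|_F}\to0,\qquad\max_{t\le Km}|\varepsilon_t-\Phi_c(t/m)|\to0.$$

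(b) *If $r$ is bounded, there are $s,\eta>0$ such that $\varepsilon_{\lfloor sm\rfloor}\le\Phi_c(s)-\eta$ with probability tending to one.*

*Proof:* (a) By passing to subsequences, we may assume that (2.1) and Theorem 3.1, with $K+1$ in place of $K$, hold almost surely. Fix such a realization and let $w$ be the MD word. By Theorem 3.1 and Lemma 4.2, it suffices to prove
$$\max_{t\le Km}\|\mathsf W_{w_{\le t}}-\mathsf W_{\gamma_t}\|_2\to0.\tag{4.8}$$

*The word $w$ is almost greedy.* Fix a small $\eta$. At time $t$, let $S$ consist of the $\lceil\eta m\rceil$ letters with the largest free losses, and let the word $v$ list them. By (4.2),
$$V(w_{\le t})-V(w_{\le t}v)\ge\alpha|S|\big(Q_\eta(t)-C\sqrt\eta\big).$$
By Theorem 3.1, the same holds for $\varepsilon$ up to $o(1)$.

In a regular slice, $v$ lowers the squared norm of a column $e$ by at most $\|\Pi_Se\|^2\le(1-\zeta(2\eta))^{-1}R_S(e)^2$. The other slices contribute $o(1)$. The loss selected by MD is at least the average loss over $S$, so, uniformly in $t$,
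$$n(\varepsilon_t-\varepsilon_{t+1})\ge Q_\eta(t)-C\zeta(\eta)-o(1).$$
Summed over $t$, the left side is $\sum_tG_t+o(m)$, again by Theorem 3.1. Hence the upper limit in Definition 4.1 is at most $C\zeta(\eta)$. It is nonincreasing in $\eta$, so it is at most zero.

*The first sweep.* For $t\le m-\lceil\eta m\rceil$, at least $\lceil\eta m\rceil$ letters are unused. By (4.1), repeating a letter then gives $Q_\eta(t)-G_t\ge\beta^{2m}\ge\kappa$. Since $\eta$ is arbitrary, Lemma 4.4(a) shows that the first $m$ steps contain $o(m)$ repeats. Deleting them leaves a prefix of $12\cdots m$. Lemma 2.2 proves (4.8) up to time $m$.

*Later sweeps.* Suppose (4.8) holds up to time $t_0\ge m$. Let $v$ consist of the next $\lfloor\delta m\rfloor$ letters of $w$, or of all remaining letters if there are fewer. Here $\delta\le\min(\delta_1,1/8)$ is a small constant depending only on $c$ and $K$. Use the labels of Lemma 4.3. By Lemma 4.4, $\gamma_{t_0}v$ is almost greedy on the steps of $v$.

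Lemma 4.3 with the empty word gives $F_a(\gamma_{t_0})\ge\kappa_1/2$ for $a\le m/2$. By (4.2), $Q_{1/4}\ge\kappa_1/2-C\sqrt\delta$ throughout $v$, whereas a letter repeated within $v$ has $G\le C\delta$. For small $\delta$, Lemma 4.4(a) shows that $v$ has $o(m)$ repeats. Delete them to obtain $v'$. Then $\gamma_{t_0}v'$ is almost greedy on the steps of $v'$.

Let $d_j$ count the labels smaller than $v'_j$ that do not occur earlier in $v'$. If $d_j\ge2\lceil\eta m\rceil$, the smallest $\lceil\eta m\rceil$ of them lie at least $\eta m$ below $v_j'$. Lemma 4.3 then gives $Q_\eta-G\ge\kappa_1\eta$ at that step. This happens $o(m)$ times for each $\eta$, so
$$\sum_jd_j=o(m^2).$$

Let $y$ be a prefix of $v'$ of length $h$, and let $y'=12\cdots h$. The word $y$ has at most $\sum d_j$ inversions. If $k$ of its letters exceed $h$, then $k$ labels at most $h$ are missing from it, so $k^2\le\sum d_j$.

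Since the letters are distinct, $g_y=\beta^hB_y$ and $g_{y'}=\beta^hB_{y'}$. On subsequences of $y$, the measure $\beta^h\pi$ is the law obtained by retaining each letter independently with probability $\alpha$. The result is a subsequence of $y'$ unless it contains an inversion or a letter exceeding $h$. Since $\|B_y\|=\|B_{y'}\|$,
$$\|\mathsf W_y-\mathsf W_{y'}\|_2^2\le2\Big(\alpha k+\alpha^2\sum_jd_j\Big)=o(1)$$
uniformly in $h$. With Lemma 2.2, this extends (4.8) through $v$. Finitely many extensions reach $Km$.

(b) Choose a slice of largest operator norm and a leading right singular vector $y$. Put
$$e=\widehat{\mathcal E}_{(k)}y\Big/\Big(\sum_j\|\widehat{\mathcal E}_{(j)}\|_F^2\Big)^{1/2},\qquad\|e\|^2=1/r.$$
Since $r$ is bounded, there is $\eta_0>0$ such that, with probability tending to one, this slice is regular and at least $\eta_0m$ rows satisfy $n\|Z_ie\|^2\ge16$.

Let $e_t=W_{w_{\le t}}e$. For $t\le\delta_0m$, Lemma 2.3(a) gives $\sum_i\|Z_i(e_t-e)\|^2\le C(1-\varepsilon_t)$. While the right side is below $4\eta_0$, one of those rows still satisfies $n\|Z_ie_t\|^2\ge4$, so MD lowers $\varepsilon_t$ by at least $4/n$. Therefore
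$$1-\varepsilon_t\ge\min(4t/n,\,4\eta_0/C).$$
Since $1-\Phi_c(s)\le cs$ for $s\le1$, any sufficiently small $s$ works. ∎

**Remark 4.1.** By the last assertion of Theorem 3.1, the cyclic method in any order fixed in advance has the error curve $\Phi_c$, whatever $r$ is. Thus MD and this method, which searches no losses, have the same limiting error curve if and only if $r\to\infty$.

## 5. Other selection rules

### 5.1. Shared indices

Put $I(c)=c-1-\log c$. The following bound covers every rule with a shared index, including the proportional and capped rules of [3] and rules that know $\mathcal X^\star$.

**Theorem 5.1.** *There is $\kappa_c>0$, depending only on $c$, with the following property. If $r\to\infty$, then with probability tending to one every word of length $sm\le Km$ satisfies*
$$\varepsilon(w)\ge\kappa_c\max\left\{e^{-cs},\ (1+s)^{-3/2}e^{-2I(c)s}\right\}.$$

*Proof:* By Theorem 3.1, it suffices to bound $V(w)$. Constants in this proof depend only on $c$. Put $t=|w|$. By (4.1), $V(w)\ge\beta^t$, which gives the first bound. For the second, we find one test vector that works for every word.

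*Step 1: an entropy inequality.* Choose a finitely supported sequence $a_d\ge0$ such that
$$\mu(x)=(1-1/m)\,a_{|x|}(m-1)^{-|x|}$$
is a probability measure on reduced words. Equivalently, $\sum_da_d=1+a_0/m$. Put $\psi=\sum_x\sqrt{\mu(x)}\,u_x$. This element is self-adjoint and $\|\psi\|_2=1$.

On an $i$-edge, put $b(x)=\beta$ and $b(xi)=\alpha$, so that the entries of (3.1) are $\sqrt{b(\cdot)b(\cdot)}$. Expand $\langle\mathsf W_w\psi,\psi\rangle$ as a sum of nonnegative path weights.

Consider the chain that starts from $\mu$ and, at step $j$, resamples from $\mu$ conditioned on its current $w_j$-edge $e_j$. Each of its states has law $\mu$. The weight of a path divided by its probability is
$$\prod_{j=1}^t\left(\frac{b(x_{j-1})}{\mu(x_{j-1}\mid e_j)}\cdot\frac{b(x_j)}{\mu(x_j\mid e_j)}\right)^{1/2},$$
with $b$ evaluated on $e_j$. Jensen's inequality gives $\langle\mathsf W_w\psi,\psi\rangle\ge e^{-tH}$, where
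$$H=\sum_d\left(A_d\log\frac{A_d}{\beta S_d}+C_d\log\frac{C_d}{\alpha S_d}\right).$$
Here $A_d=(1-1/m)a_d$ and $C_d=a_{d+1}/m$ are the total masses of the two ends of the $i$-edges between lengths $d$ and $d+1$, and $S_d=A_d+C_d$. They do not depend on $i$.

*Step 2: the choice of $a_d$.* For an integer $D\ge1$, let $a_d$ be proportional to $\min(d+1,2D-1-d)^2$ for $0\le d\le2D-2$, and zero afterwards. Put $c'=(m-1)/(n-1)$. Apply $S\log(y/S)\le y-S$ with $S=S_d$ and $y=A_d/\beta$. This gives
$$mH\le\sum_{d\le2D-2}\left(c'a_d-a_{d+1}+a_{d+1}\log\frac{a_{d+1}}{c'a_d}\right).$$
Both $a_0$ and $(a_{d+1}-a_d)^2/a_d$ are $O(D^{-3})$. Using $x\log(x/y)\le(x-y)^2/y+x-y$, we obtain
$$mH\le I(c')+CD^{-2}.$$

*Step 3: the norm of $\psi$.* We use Haagerup's decomposition [19]. Let $T_iu_x=u_{xi}$ if $x$ does not end in $i$, and $T_iu_x=0$ otherwise. Then $T_i^*T_j=0$ for $i\ne j$, and left multiplication by $u_i$ is
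$$T_i+T_i^*+\sigma T_iT_i^*,\qquad\sigma=\frac{\alpha-\beta}{\sqrt{\alpha\beta}},\quad|\sigma|\le\sqrt{m-1}.$$
Put $T=\sum_iT_i$. On expanding, $\sum_{|x|=d}u_x$ becomes a sum of $2d+1$ operators. Each is dominated entrywise in absolute value by some $T^j(T^*)^{d-j}$ or $|\sigma|T^j(T^*)^{d-1-j}$.

Since $T^j$ maps basis vectors to orthogonal vectors, $\|T^j\|_{\rm op}^2\le2(m-1)^j$. Hence
$$\|\psi\|_{\rm op}\le2\sum_d(2d+1)\sqrt{a_d}\le CD^{3/2}.$$
Finally, $\langle\mathsf W_w\psi,\psi\rangle\le\|\mathsf W_w\|_2\|\psi\|_{\rm op}$, so
$$V(w)\ge\kappa D^{-3}\exp\big(-2sI(c')-Cs/D^2\big).$$
Take $D=\lceil\sqrt{1+s}\rceil$ and use $c'\to c$. ∎

**Corollary 5.1.** *Put $\bar\rho(c)=\min\{c,2I(c)\}$. Then $\bar\rho(c)<1.16\rho(c)$ for all $c>1$. Consequently, if $r\to\infty$ and the tolerance is fixed and sufficiently small in terms of $c$, then with probability tending to one MD reaches it within $1.16$ times the least number of steps needed by any word.*

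*Proof:* With $x$ and $\theta$ as in (4.6), we have $\rho=c(1-e^{-x})^2=2x\tanh(x/2)$. Since $I(c)=I(c_*)$, also $2I(c)=\rho+2I(\theta)$.

For $x\ge2.65$, we get $c/\rho=(1-e^{-x})^{-2}<1.158$.

For $x\le2.65$, put $\Lambda=-\log\theta=\sum_{k\ge1}\log(1+x^2/(\pi k)^2)<2$. The inequality $(1+y)\log(1+y)\le3y/2$ on $[0,1]$ gives $x\Lambda'\ge4\Lambda/3$. Moreover,
$$\frac{I(\theta)}{\Lambda(1-e^{-\Lambda})}=\frac1{1-e^{-\Lambda}}-\frac1\Lambda\le\frac12+\frac\Lambda{12}\le\frac23.$$
Hence $x\frac{d}{dx}I(\theta)=(1-e^{-\Lambda})x\Lambda'\ge2I(\theta)$. Both factors in
$$\frac{2I(c)}\rho-1=\frac{I(\theta)}{x^2}\cdot\frac x{\tanh(x/2)}$$
are therefore nondecreasing. Their product at $x=2.65$ is less than $0.154$.

The last assertion follows from Lemma 4.2 and Theorems 4.1 and 5.1. ∎

**Remark 5.1.** Under uniform sampling, the mean error in a slice is $(I-m^{-1}\sum_iZ_i)^t\widehat{\mathcal E}_{(k)}$. By Jensen's inequality and the Marchenko–Pastur law, the exponent of the mean squared error is at most $2(\sqrt c-1)^2$. Table 1 evaluates the three formulas. Example 6.1 of [3] has $c=2.5$.

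**Table 1.** Exponents of the squared error per $m$ iterations.

| $c$ | 1.5 | 2 | 2.5 | 5 | 10 |
|---|---|---|---|---|---|
| Uniform sampling, upper bound | 0.101 | 0.343 | 0.675 | 3.056 | 9.351 |
| MD and cyclic, $\rho(c)$ | 0.188 | 0.603 | 1.130 | 4.200 | 9.866 |
| Any shared rule, upper bound $\bar\rho(c)$ | 0.189 | 0.614 | 1.167 | 4.781 | 10 |

### 5.2. Separate indices

The ATSP-MD-II method of [3], in the Kaczmarz setting, runs MD separately in each Fourier slice and returns the real part of the result. Theorem 5.1 does not apply to it. The following comparison rests on a classical estimate of Gluskin type [20], whose short proof we include.

**Proposition 5.1.** *For sufficiently large $c$ and fixed $p$ and $s$, the relative squared error of this method after $\lfloor sm\rfloor$ steps is at most $\exp(-sc\log c/(8p))+o(1)$ in probability.*

*Proof:* Scale a slice $G$ to have entries of unit variance. For a fixed unit vector $x$ over the field of that slice, each row satisfies $|(Gx)_i|^2\ge\frac12\log c$ with probability at least $c^{-1/2}$. By Chernoff's bound, at least $m/(2\sqrt c)$ rows do so, except with probability $e^{-m/(8\sqrt c)}$. For large $c$, this holds with high probability throughout a $1/c$-net of size at most $(3c)^{2n}$.

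Also with high probability, $\|G\|_{\rm op}^2\le9m$ and all squared row norms are at most $2n$. Moving to the nearest net point then changes at most $9m/c^2$ coordinates by more than 1. Thus $\max_i\|Z_ix\|^2\ge\log c/(8n)$ for every unit $x$.

Apply this to a leading left singular vector of the current error. Each step multiplies the squared error of the slice by at most $1-\log c/(8pn)$. Exceptional slices have total weight $o(1)$ by Markov's inequality, and taking the real part cannot increase the error. ∎

**Remark 5.2.** For fixed $p$, a Gaussian initial error and $l\to\infty$, separate indices therefore improve on the exponent of every shared rule by a factor of at least $\log c/(8p)$ when $c$ is large.

## 6. Conclusion

On large Gaussian tensor systems, the max-distance rule has the error curve of the cyclic method exactly when the stable rank of the initial error diverges. In that case the iterates themselves become cyclic, and no shared rule improves the exponent by 16%. Larger gains require a different kind of step, such as separate indices in the Fourier slices.

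The exponents are obtained by letting the dimension grow first and the number of sweeps afterwards, so they do not describe arbitrarily long runs at fixed dimension. The best exponent for shared indices lies between $\rho(c)$ and $\bar\rho(c)$, and we have not determined its exact value.

## References

[1] M. E. Kilmer, C. D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011).

[2] A. Ma, D. Molitor, Randomized Kaczmarz for tensor linear systems, BIT 62 (2022).

[3] L. Tang, Y. Yu, Y. Zhang, H. Li, Sketch-and-project methods for tensor linear systems, arXiv preprint, January 2022.

[4] R. M. Gower, D. Molitor, J. Moorman, D. Needell, On adaptive sketch-and-project for solving linear systems, SIAM J. Matrix Anal. Appl. 42 (2021).

[5] J. Nutini et al., Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph, UAI, 2016.

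[6] J. Haddock, D. Needell, On Motzkin's method for inconsistent linear systems, BIT 59 (2019).

[7] M. Tsipory et al., Are greedy task orderings better than random in continual linear regression?, arXiv:2510.19941.

[8] R. Yu, J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034.

[9] C. De Sa, T. D. Ahle, Y. Bulatov, C. Ré, Stochastic optimization under power-law spectra: tight bounds and shuffling analysis, arXiv:2609.36271.

[10] S. Rajput, K. Lee, D. Papailiopoulos, Permutation-based SGD: is random optimal?, arXiv:2102.09718.

[11] J. Cha, J. Lee, C. Yun, Tighter lower bounds for shuffling SGD: random permutations and beyond, arXiv:2303.07160.

[12] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

[13] M. Ledoux, The Concentration of Measure Phenomenon, AMS, 2001.

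[14] E. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

[15] A. Nica, R. Speicher, Lectures on the Combinatorics of Free Probability, Cambridge University Press, 2006.

[16] Z. Bai, J. W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, Springer, 2010.

[17] P. Diaconis, J. A. Fill, Strong stationary times via a new form of duality, Ann. Probab. 18 (1990).

[18] L. Takács, Combinatorial Methods in the Theory of Stochastic Processes, Wiley, 1967.

[19] U. Haagerup, An example of a non nuclear C\*-algebra, which has the metric approximation property, Invent. Math. 50 (1979).

[20] E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR-Sb. 64 (1989).
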